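# How Far from Random Serial Dictatorship Can a Symmetric, Ex Post Efficient, and Strategyproof Rule Be?

Claude

*Autonomous unpublished manuscript*

Symmetry, *ex post* efficiency, and strategyproofness are known not to characterize random serial dictatorship (RSD) for $n\ge5$ agents and houses. We show that they do not characterize it approximately either: the worst-case distance from RSD that they permit tends to $1$, the largest conceivable value. At some profile, an explicit rule satisfying the axioms gives an agent her first choice with probability $1-O(n^{-1/6})$, whereas RSD does so with probability $O(n^{-1/6})$. For every $\varepsilon>0$ and large $n$, another such rule gives *every* agent, at some profile, a lottery at total variation distance at least $1-\varepsilon$ from her RSD lottery. We also quantify the failure of the deterministic extreme point property. For large $n$, some strategyproof and *ex post* efficient rule differs from each mixture of deterministic, strategyproof, and efficient rules by at least $1-\varepsilon$ in some assignment probability. With symmetry, we obtain $1/2-\varepsilon$.

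## 1 Introduction

When $n$ houses are to be assigned to $n$ agents with strict preferences, a standard solution is to order the agents at random and let each take her favorite remaining house. This rule, *random serial dictatorship* (RSD), is symmetric, *ex post* efficient, and strategyproof. We call these three properties *the axioms*. Symmetry implies the weaker condition of equal treatment of equals.

Bogomolnaia and Moulin (2001) proved that the axioms single out RSD for three agents, even with the weaker fairness condition. Brandt, Greger, and Romen (2023) studied two routes to a general characterization. The first relaxes the axioms to a linear system $\mathbf{Ax}=\mathbf b$ and asks whether $\mathbf A$ has full rank. The second asks whether every strategyproof and *ex post* efficient rule is a mixture of deterministic rules with these properties. This is the *deterministic extreme point* (DEP) property. Following a counterexample of Pycia and Ünver (2015) for strategyproofness alone, they refuted it for all $n\ge3$. Their counterexample violates equal treatment of equals, so it leaves open whether all *symmetric* rules are such mixtures.

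The exact characterization has since been settled. It holds for $n\le4$ (see Ben Zaquen and Holzman, 2026, who treat all market sizes). Building on an idea of Erdil (2014), Basteck and Ehlers (2025) showed that it fails for $n\ge5$. RSD is recovered under stronger assumptions, for instance among symmetrizations of efficient, strategyproof, and nonbossy deterministic rules (Bade, 2020), or by imposing probabilistic monotonicity (Basteck, 2025).

The known alternatives to RSD are local modifications of it. We are not aware of any whose distance from RSD has been shown to stay bounded away from zero as $n$ grows. One might therefore hope that both routes work up to a small error. We show that neither does. For every $\varepsilon>0$ and all sufficiently large $n$, we prove the following.

- A rule satisfying the axioms can raise an agent's probability of receiving her first choice from at most $\varepsilon$ under RSD to at least $1-\varepsilon$. This can happen to a fraction $\Omega(\varepsilon^6)$ of the agents at the same profile (Theorem 1). Another such rule lowers this probability, for one agent at some profile, from at least $1-\varepsilon$ to at most $\varepsilon$ (Theorem 3).
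- There are a rule satisfying the axioms and a profile at which every agent's lottery has total variation distance at least $1-\varepsilon$ from her RSD lottery (Theorem 2).
- Some strategyproof and *ex post* efficient rule differs from every mixture of deterministic, strategyproof, and efficient rules by at least $1-\varepsilon$ in some entry. Some rule satisfying all three axioms does so by at least $1/2-\varepsilon$ (Theorem 4).

These are worst-case statements about profiles that we construct. Apart from the bound $1/2-\varepsilon$, the distances are asymptotically optimal, since none can exceed $1$.

Our rules exploit that agents who have already picked care only about their own lotteries, whereas later agents also care about the correlation between these lotteries. Changing correlations while fixing marginals goes back at least to Ashlagi and Shi (2014). The closest work to ours is that of Csáji and Pejó (2026), who correlate two draws inside RSD in order to dominate it when there are more agents than houses. Their rules affect two positions of the random order and thus move each lottery by at most $2/n$. We design profiles that amplify changes of correlation. Theorem 4 also adapts the standard counting argument from number-on-the-forehead communication complexity, a model due to Chandra, Furst, and Lipton (1983).

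Section 2 fixes notation, and Section 3 introduces our basic rule. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorems 3 and 4. Section 6 lists open questions.

## 2 Preliminaries

There are a set $N$ of $n$ agents and a set $H$ of $n$ houses. A *profile* $R$ specifies a strict ranking $\succ_i$ of $H$ for each agent $i$. A *rule* $f$ maps profiles to bistochastic matrices. We write $f(R,i,h)$ for the probability that $i$ receives $h$, and $f(R,i)$ for her lottery. A rule is *deterministic* if it only returns permutation matrices.

**Definition 1.** A rule $f$ is

- *ex post efficient* if each $f(R)$ is a convex combination of Pareto efficient assignments;
- *strategyproof* if $\sum_{h'\succeq_i h}f(R,i,h')\ge\sum_{h'\succeq_i h}f(R',i,h')$ for all $i$, all $h$, and all $R,R'$ that differ only in the ranking of $i$;
- *symmetric* if it commutes with renaming agents and with renaming houses.

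Fix a profile. In a *run* of a set $T\subseteq N$, the agents in $T$ arrive in some order and each picks her favorite free house. Let $\mathcal E(T)$ be the set of outcomes of such runs, and let $H(T)$ be the set of houses used by at least one of them. The elements of $\mathcal E(N)$ are Pareto efficient, and RSD is a uniformly random run of $N$.

Every element of $\mathcal E(T)$ uses the first choice of every agent in $T$. Moreover, $S\subseteq T$ implies $H(S)\subseteq H(T)$, because runs can be continued.

**Definition 2.** A set $G\subseteq T$ is *isolated* in $T$ if $H(G)\cap H(T\setminus G)=\emptyset$.

**Lemma 1.** *Let $G$ be isolated in $T$. In every run of $T$, the agents pick as they would in separate runs of $G$ and $T\setminus G$ in the induced orders. Hence $\mathcal E(T)=\mathcal E(G)\times\mathcal E(T\setminus G)$. Moreover, $S\cap G$ is isolated in $S$ for every $S\subseteq T$.*

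*Proof.* We use induction along the order. The house that an agent picks in her separate run is not used by the other part, and every house she prefers is already used by her own part. The last claim follows from the monotonicity of $H(\cdot)$. ∎

An agent *has list* $(h_1,\dots,h_j)$ if her ranking begins with these houses in this order.

We use the following inequality of Hoeffding (1963). Let $X$ be a sum of $t$ independent $0/1$ variables, or the number of marked items in a sample of size $t$ drawn without replacement. Then, for $y>0$, each of the events $X\ge\mathbb EX+y$ and $X\le\mathbb EX-y$ has probability at most $e^{-2y^2/t}$.

## 3 Redrawing provisional assignments

Everything in this section remains valid when there are more houses than agents. We need this in Section 4.2.

A *redrawing procedure* orders the agents uniformly at random. Let $T_t$ be the set of the first $t$ agents. Starting from the empty assignment $\mu_0$, step $t$ has two parts.

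1. The $t$-th agent *picks* her favorite house not used by $\mu_{t-1}$. This yields $\mu_t^-\in\mathcal E(T_t)$.
2. The assignment $\mu_t^-$ is replaced by a random $\mu_t\in\mathcal E(T_t)$. Its distribution depends only on $\mu^-_t$, the set $T_t$, and the rankings of the agents in $T_t$.

The output is $\mu_n$. Step $t$ *preserves marginals* if, for every profile, every set $T$ of $t$ agents, and every $i\in T$, the houses $\mu_t^-(i)$ and $\mu_t(i)$ have the same distribution conditional on $T_t=T$.

**Lemma 2.** *Suppose that steps $1,\dots,t-1$ preserve marginals. Then, conditional on $T_t=T$, the house $\mu_t^-(i)$ is distributed like the house that $i\in T$ picks on arrival. If all steps preserve marginals, the procedure defines a strategyproof and ex post efficient rule.*

*Proof.* We use induction on $t$ and condition further on the $t$-th agent being $j$. For $j=i$, there is nothing to show. For $j\ne i$, we have $\mu_t^-(i)=\mu_{t-1}(i)$, and the first $t-1$ steps are distributed as they are conditional on $T_{t-1}=T\setminus\{j\}$. The claim then follows from marginal preservation at step $t-1$ and the induction hypothesis.

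If all steps preserve marginals, each agent's final lottery is therefore the distribution of her pick. She picks her favorite house from a random set whose distribution does not depend on her report, which gives strategyproofness. Efficiency holds because $\mu_n\in\mathcal E(N)$. ∎

**Definition 3.** A *quartet* is a set $G=\{x,x',y,y'\}$ of agents who, for six distinct houses, have the lists
$$x:(p,a,b),\qquad x':(p,c,d),\qquad y:(q,b,a),\qquad y':(q,d,c).$$

In a run of $G$, agents $x$ and $x'$ compete for $p$, agents $y$ and $y'$ compete for $q$, and the two losers take their second choices. Thus $H(G)=\{p,q,a,b,c,d\}$. The third choices only serve to link the two contests.

**Definition 4.** The *quartet rule* $Q$ is the following redrawing procedure. At step $t$, it tosses an independent fair coin for each quartet that is isolated in $T_t$. According to the coin, it reassigns $(x,x',y,y')$ to $(p,c,b,q)$ or to $(a,p,q,d)$. All other agents keep their houses.

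The coin selects one of the two elements of $\mathcal E(G)$ in which exactly one of $x$ and $y$ wins. In particular, $a$ and $b$ are not both used after the redraw.

**Proposition 1.** *The quartet rule is well defined and satisfies the axioms.*

*Proof.* Any member of a quartet can be labeled $x$, and this choice determines the other labels. Relabeling either preserves or exchanges the pairs $\{x,y\}$ and $\{x',y'\}$. Exactly one of $x,y$ wins if and only if exactly one of $x',y'$ wins, so the redraw does not depend on the labeling.

Next, we show that two quartets $G,G'$ that are isolated in $T$ are equal or disjoint. Suppose that $x\in G$ also belongs to $G'$. An isolated set cannot separate two agents with the same first choice. So $x'\in G'$, and $y,y'$ are both inside or both outside $G'$. If they were outside, $b$ would lie in $H(T\setminus G')$. But $b$ is the third choice of $x$ and hence lies in $H(G')$, a contradiction. Therefore $G=G'$.

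By Lemma 1, applied to one quartet at a time, $\mu_t\in\mathcal E(T_t)$. The procedure does not refer to the names of agents or houses, so it is symmetric.

It remains to prove, by induction on $t$, that step $t$ preserves marginals. Let $G$ be isolated in $T$ and condition on $T_t=T$. By Lemma 1, $\mu_t^-(x)\in\{p,a\}$. By Lemma 2, $\mu_t^-(x)=p$ with the probability that $x$ picks $p$. Let $S\subseteq T$ be the set of her predecessors.

- If $x'\in S$, every element of $\mathcal E(S)$ uses $p$.
- If $x'\notin S$, Lemma 1 shows that no element of $\mathcal E(S)$ uses $p$.

So $x$ holds each of $p$ and $a$ with probability $1/2$, exactly as after the redraw. The same holds for the other members, and Lemma 2 completes the proof. ∎

A *gadget* consists of a quartet and a fifth agent $w$, its *watcher*, whose ranking begins with $a,b$. The gadget *fires* if $x'$ precedes $x$, $y'$ precedes $y$, and $w$ comes last among the five. This holds for a fraction $1/20$ of their relative orders.

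**Lemma 3.** *Consider a gadget with quartet $G$ and watcher $w$.*

1. *Under $Q$, if the set $T$ of predecessors of $w$ satisfies $H(T\setminus G)\cap H(G)=\emptyset$, then $w$ picks $a$ or $b$.*
2. *Under RSD, if the gadget fires, then $a$ and $b$ are both taken when $w$ arrives.*

*Proof.* For the first claim, note that $T\cap G$ is isolated in $T$. If $G\subseteq T$, the latest redraw left $a$ or $b$ free. Otherwise, without loss of generality, $x$ or $x'$ is missing from $T$. Then no run of $T\cap G$ uses $a$, so $a$ is free by Lemma 1.

For the second claim, $p$ is taken once $x'$ has picked. Hence $a$ is taken once $x$ has picked. The same argument applies to $b$. ∎

## 4 Measuring the distance from RSD

### 4.1 Gaining a first choice

Under RSD, one of many gadgets is likely to fire early and send its watcher to her third choice. The quartet rule prevents this for all gadgets at once.

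**Theorem 1.** *For every $n$ and $\varepsilon\in(0,1)$, there is a profile at which at least $\lfloor\varepsilon^6n/127\rfloor$ agents each receive their first choice with probability at least $1-\varepsilon$ under $Q$ and at most $\varepsilon$ under RSD.*

*Proof.* Let $k=\lfloor\varepsilon^6n/127\rfloor$ and $M=\lceil20/\varepsilon^5\rceil$, so that $k(6M+1)\le\varepsilon n$. There are $k$ *targets*, and target $j$ has list $(h_j)$. For each $j$, there are $M$ gadgets whose watchers have lists $(a,b,h_j)$. Every gadget has its own six houses.

The remaining houses form the *pool* $P$, and $|P|\ge(1-\varepsilon)n$. Every agent ranks the pool directly after her list. The remaining agents have empty lists and identical rankings.

Consider $Q$. The only quartets are those of the gadgets, since no other agent shares her first choice with an agent who has a different second choice. In any run of at most $|P|$ agents, everyone picks from her list or from the pool. So every watcher who arrives in the first $|P|$ steps satisfies the hypothesis of Lemma 3(1) and does not pick $h_j$. Redraws do not involve $h_j$. Thus target $j$ receives $h_j$ whenever she arrives in the first $|P|$ steps, which has probability at least $1-\varepsilon$.

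For RSD, generate the order by independent uniform arrival times in $[0,1]$. Suppose that target $j$ arrives at time $u$. Independently for each of her $M$ gadgets, the probability that all five agents arrive before $u$ and the gadget fires is $u^5/20$. If this happens for one gadget, $h_j$ is taken before $u$ by Lemma 3(2). Her probability of receiving $h_j$ is therefore at most
$$\int_0^1\Big(1-\frac{u^5}{20}\Big)^Mdu\le\int_0^\infty e^{-Mu^5/20}\,du=\Gamma(6/5)\Big(\frac{20}M\Big)^{1/5}\le\varepsilon.\qquad∎$$

Taking $\varepsilon=(127/n)^{1/6}$ gives the following bound, which is trivial for $n\le127$.

**Corollary 1.** *For every $n$, some entry of $Q-\mathrm{RSD}$ is at least $1-5n^{-1/6}$.*

The difference $Q-\mathrm{RSD}$ lies in the kernel of the matrix $\mathbf A$ of Brandt et al. (2023). So restoring the conditions that their relaxation drops does not keep its solutions close to RSD.

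A difference of exactly $1$ is impossible. If an entry of RSD is $0$, it is $0$ for every *ex post* efficient rule, and consequently the same is true of entries equal to $1$.

### 4.2 Changing every lottery

The profile in Theorem 1 has many agents whose lotteries barely change. We now pass the effect of the gadgets on to everybody.

For $m\le n$, the rule $Q_m$ cuts a uniformly random order into consecutive *blocks* of $m$ agents, the last of which may be shorter. Each block applies the quartet rule to the houses left by the earlier blocks, and its outcome is final.

An agent's report affects neither her block nor the houses left for it. The final assignment is the outcome of a run, and names play no role. So $Q_m$ satisfies the axioms by Proposition 1.

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $n$, there are $m$ and a profile $R$ such that*
$$\frac12\sum_{h\in H}\big|Q_m(R,i,h)-\mathrm{RSD}(R,i,h)\big|\ge1-\varepsilon\qquad\text{for every agent }i.$$

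The idea is to arrange the houses in a row of lanes, with each agent choosing between two neighboring lanes. Under $Q_m$, almost all agents take their left lane. Under RSD, the watchers empty the leftmost lane, and this pushes almost all agents to the right.

*Proof.* **Constants.** Fix an integer $E\ge\max\{10,14/\varepsilon\}$, and let $\eta=1/E$ and $\gamma=\eta^2/12$. For an integer $J$, set $\rho=\eta^{1/J}$ and $K=3J$. Let $\alpha_k=\alpha_1\rho^{k-1}$ for $1\le k\le K+1$, normalized by $\sum_{k=1}^K\alpha_k=1-5\gamma$. As $J\to\infty$, we have $\rho\to1$ and $\alpha_1\to0$. Fix $J$ such that
$$\rho\ge1-\eta\qquad\text{and}\qquad\alpha_1\le\gamma\eta^{20}/20.$$
Call $k\in\{1,\dots,K\}$ *good* if $k\le2J$. For good $k$,
$$\alpha_{K+1}\le\eta\alpha_k\qquad\text{and}\qquad\alpha_k\ge\eta^2\alpha_1.\tag{1}$$
Let $m=\lfloor\eta n\rfloor$ and $M=\lfloor\gamma n\rfloor$. Asymptotic notation refers to $n\to\infty$ with all constants fixed.

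**The profile.** Form $E$ *tiers* of $m$ houses each. All agents rank the first tier above the second, and so on, and rank any leftover houses last. Under both rules, the $e$-th block of $m$ agents then receives exactly the $e$-th tier. How it is divided depends only on the rankings of that tier, which we now describe.

A tier contains *lanes* $L_0,\dots,L_K$ of sizes $\ell_k=\lfloor(1-\eta)\alpha_{k+1}m\rfloor$. For large $n$, their total size is between $(1-2\eta)m$ and $(1-\eta)m$. The rest of the tier consists of the $6M$ houses of $M$ gadgets and a pool of at least $5M$ houses. The $j$-th house of $L_k$ has *height* $j/\ell_k$. We order all lane houses by increasing height, breaking ties in a fixed way.

For this tier, $5M$ agents form the gadgets. A watcher's list consists of $a$, $b$, and then all of $L_0$. Gadget agents rank the pool directly after their lists.

The other agents are *lane agents*, and $\alpha_kn+O(1)$ of them have *type* $k$, for $1\le k\le K$. Agents of type $k$ rank the tier identically. They rank $L_{k-1}\cup L_k$ first, in the order by height, then the other lanes, and then everything else.

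At most $(5\gamma+\eta^2)n+O(1)<m$ agents fail to have a good type. Since $Em\le n$, we can distribute the roles so that each agent has a good type in all but at most one tier.

**The first steps of a block.** Fix a tier and its block, and let $t^*=\lfloor(1-4\eta)m\rfloor$. In every run of at most $t^*$ agents on this tier, lane agents pick lane houses, and gadget agents pick from their lists or the pool.

Every member of a quartet has a partner whose second and third choices are hers in reverse order. Only lane agents have a lane house as their second choice, and their top three choices follow the common order by height. So no lane agent or watcher belongs to a quartet, and redraws never involve lane houses. By Lemma 3(1), under $Q_m$ no watcher picks a lane house in the first $t^*$ steps of the block.

Let $N_k(t)$ count the agents of type $k$ among the first $t$ agents of the block, and write $N_k=N_k(t^*)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
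$$|N_k(t)-\alpha_kt|\le n^{2/3}\qquad\text{for all }k\text{ and all }t\le m.\tag{2}$$

Let $t_0=\lfloor\eta^3m\rfloor$. A given gadget arrives entirely within the first $t_0$ steps of the block and fires with probability $\eta^{20}/20+o(1)$. These events are asymptotically pairwise independent. By Chebyshev's inequality, with probability $1-o(1)$ there are $\gamma\eta^{20}n/20+o(n)>\ell_0$ such gadgets. Lemma 3(2) then implies that

$$\text{under RSD, }L_0\text{ is exhausted after }t_0\text{ steps of the block.}\tag{3}$$

We assume (2) and (3) from now on.

**Two comparison runs.** Let $\sigma=\eta\alpha_K/K$. In each of the following runs, we first delete some houses. Then only the lane agents among the first $t^*$ agents pick, in their actual order.

In the *left run*, we delete $L_K$ and the lowest $\lceil\sigma k\ell_k\rceil$ houses of each $L_k$ with $k<K$. We claim that every agent of type $k$ picks from $L_{k-1}$. As long as this has been so, (2) shows that after step $t$ the lowest free house of $L_k$, for $k<K$, has height
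$$\sigma k+\frac{t}{(1-\eta)m}+o(1).$$
These heights increase strictly with $k$ and are at most $1-\eta+o(1)$. The claim follows by induction on $t$.

In the *right run*, we delete $L_0$ and the lowest $\lceil\sigma(K-k)\ell_k\rceil$ houses of each $L_k$ with $k\ge1$. By the same induction, every agent of type $k$ picks from $L_k$. The relevant heights are now
$$\sigma(K-k)+\frac{t}{(1-\eta)\rho m}+o(1),$$
which decrease strictly with $k$ and are again at most $1-\eta+o(1)$.

Apart from the one complete lane, each run deletes at most $\Delta=\eta\alpha_Km+K+1$ houses.

During the first $t^*$ steps, every lane house that is free in the left run is also free under $Q_m$. This holds initially. If a lane agent picks a house under $Q_m$ that is still free in the left run, she picks it there too, so the inclusion persists. The same relation holds between the right run and RSD, because gadget agents take no lane houses outside $L_0$. In particular, under both rules, agents of type $k$ pick from $L_{k-1}\cup L_k$ during these steps.

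**Counting.** Let $k$ be good, and consider only the first $t^*$ steps.

Let $r_k$ be the number of agents of type $k$ who pick from $L_k$ under $Q_m$. Comparing the use of $L_k\cup\dots\cup L_K$ with the left run gives
$$r_k+\sum_{j>k}N_j\le\ell_K+\Delta+\sum_{j>k}N_j.$$
By (1), $r_k\le2\eta\alpha_km+o(n)$.

Let $s_k$ be the number of agents of type $k$ who pick from $L_{k-1}$ under RSD. By (1), (2), and (3),
$$s_1\le N_1(t_0)\le\eta^3\alpha_1m+o(n)\le\eta\alpha_km+o(n).$$
For $k\ge2$, comparing the use of $L_1\cup\dots\cup L_{k-1}$ with the right run gives
$$\sum_{j<k}N_j-s_1+s_k\le\Delta+\sum_{j<k}N_j.$$
So $s_k\le2\eta\alpha_km+o(n)$ for every good $k$.

Since $N_k=(1-4\eta)\alpha_km+o(n)$, at least $(1-6\eta)\alpha_km-o(n)$ agents of type $k$ receive a house in $L_{k-1}$ under $Q_m$. The same lower bound holds for $L_k$ under RSD.

Both rules treat agents of the same type alike within a tier. Each of them therefore receives a house in her left lane under $Q_m$ with probability at least $(1-6\eta)\eta-o(1)$. The same holds for her right lane under RSD.

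Finally, fix any agent and sum over the at least $E-1$ tiers in which her type is good. Under $Q_m$, the union of her left lanes has probability at least $(1-6\eta)(1-\eta)-o(1)\ge1-7\eta$. Under RSD, the same is true of the union of her right lanes. These two sets are disjoint, so the distance is at least $1-14\eta\ge1-\varepsilon$. ∎

Unlike Theorem 1, Theorem 2 makes no claim about welfare, since an agent's two lanes are interleaved in her ranking.

## 5 Further Results

The quartet rule keeps houses available by making two events mutually exclusive. In this section, we remove a house early by making many events coincide. A single redraw suffices, and we describe it in a form that serves both remaining theorems.

**Definition 5.** A *module* consists of $\kappa$ *players* and $D$ houses. The players have pairwise distinct lists of these houses such that, in every run of the players, each finds a free house on her list.

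The module comes with a family $\mathcal U$ of sets of its houses, called *patterns*, and a number $\lambda>0$. For each $U\in\mathcal U$, there must be a lottery $\Lambda_U$ over outcomes of runs of the players with two properties:

1. It gives each player the same lottery as a uniformly random run.
2. It uses all houses in $U$ with probability at least $\lambda$.

Fix a module, integers $M$ and $r$, and a map $F\colon\{1,\dots,r\}^\kappa\to\mathcal U$. For large $n$, we define a family of *test profiles*.

The houses are those of $M$ disjoint copies of the module, two further houses $h$ and $z$, and a pool $P$ containing the rest. The agents and their lists are as follows.

- Each player of each copy has her list from the module. She also has an *input* in $\{1,\dots,r\}$.
- Each copy has one watcher. If the inputs of its players form the vector $\xi$, her list consists of the houses in $F(\xi)$, in a fixed order, followed by $h$.
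- There is one target $i^*$, with list $(h,z)$.
- All other agents are *fillers* and have empty lists.

After her list, each agent ranks the pool, then $z$, then $h$, and then all other houses, skipping those already ranked. Within these groups, everyone uses the same fixed order, except that a player with input $j$ moves the $j$-th pool house to the top of the pool.

There is one test profile for each choice of all inputs. The numbers of non-fillers and of houses outside the pool do not depend on $n$. As before, in a run of at most $|P|$ agents, everyone picks from her list or from the pool.

**Lemma 4.** *Fix the data above and $\delta,\varepsilon>0$ with $\delta+\varepsilon<1$. For all sufficiently large $n$, the following hold.*

1. *Some strategyproof and ex post efficient rule $f$ satisfies $f(R,i^*,z)\ge1-e^{-\lambda M}$ at every test profile $R$.*
2. *Some rule $f$ satisfying the axioms has $f(R,i^*,z)\ge1-\delta-2\varepsilon-e^{-\lambda\varepsilon\delta^\kappa M}$ at every test profile $R$.*

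*Proof.* For the first claim, let the $\kappa M$ players pick in uniformly random order. If their reports agree with some test profile, redraw the outcome of each copy independently from $\Lambda_{F(\xi)}$, where $\xi$ is that copy's input vector. Then let the watchers, the target, and the fillers pick, in this order.

Whatever is reported, the players receive the lotteries of a uniformly random run among themselves. Every other agent picks from a set that she cannot influence, and the final assignment is the outcome of a run. So the rule is strategyproof and *ex post* efficient. At a test profile, the target receives $z$ if some copy uses its entire pattern. This has probability at least $1-(1-\lambda)^M\ge1-e^{-\lambda M}$.

For the second claim, we define a rule on all profiles.

1. A uniformly random agent $o$ picks first. Her ranking is used to name the houses: her $j$-th choice receives the name of the $j$-th choice of a filler.
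2. The other agents receive independent uniform arrival times in $[0,1]$. The set $T$ of those who arrive by time $\delta$ pick in order of arrival.
3. For each copy of the module, check whether $T$ contains a set $G$ of $\kappa$ agents with two properties. Under the naming, they report the rankings of that copy's players for some input vector $\xi$, and $G$ is isolated in $T\cup\{o\}$. If so, redraw their houses independently from $\Lambda_{F(\xi)}$.
4. The remaining agents pick in order of arrival.

For each copy, there is at most one such set $G$, because an isolated set contains every agent who shares a first choice with one of its members. Sets belonging to different copies are disjoint. By Lemma 1, step 3 produces an element of $\mathcal E(T\cup\{o\})$ and, conditional on $o$ and $T$, changes nobody's lottery. Efficiency and strategyproofness follow as above. The rule is symmetric because it ignores the agents' names and derives the houses' names from the report of $o$.

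At a test profile, $o$ is a filler with probability $1-o(1)$, and then the naming is the true one. Condition on this, and draw the outcomes of the lotteries $\Lambda_{F(\xi)}$ in advance. Call a copy *successful* if its players arrive by time $\delta$, its watcher arrives in $(\delta,\delta+\varepsilon)$, and its drawn outcome uses all of $F(\xi)$. The copies are successful independently, each with probability at least $\lambda\varepsilon\delta^\kappa$.

Suppose that some copy is successful, and that the target arrives after time $\delta+\varepsilon$ and is among the first $|P|$ agents. Then $|T\cup\{o\}|\le|P|$, and the watcher of that copy is not in $T$. So its players are isolated in $T\cup\{o\}$, and the redraw takes place. Once the watcher has picked, $h$ is taken. Since $z$ is on no list other than the target's, the target receives $z$.

The assumptions of the previous paragraph fail with probability at most $e^{-\lambda\varepsilon\delta^\kappa M}+\delta+\varepsilon+o(1)$, which proves the claim. ∎

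### 5.1 Losing a first choice

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $n$, there are a rule $f$ satisfying the axioms and a profile at which some agent receives her first choice with probability at least $1-\varepsilon$ under RSD and at most $\varepsilon$ under $f$.*

*Proof.* Assume that $\varepsilon<1/4$. A *chain* has $k\ge2$ players and houses $g_1,\dots,g_k,e$. Player $1$ has list $(g_1,e)$, and player $j\ge2$ has list $(g_{j-1},g_j,e)$.

Every player finds a free house on her list. Otherwise, her $s$ predecessors would use $e$ as well as all first choices of herself and of these predecessors. There are at least $s$ such first choices, so $s$ players would use $s+1$ houses.

Player $j\ge2$ picks $g_j$ only if player $j-1$ has picked $g_{j-1}$ earlier. Hence $g_k$ is used exactly when the order is $1,\dots,k$.

Our module consists of two chains on disjoint houses, with the single pattern $U=\{g_k,g_k'\}$. The lottery $\Lambda_U$ applies the same uniformly random order to both chains. Thus $\kappa=2k$ and $\lambda=1/k!$. Let $r=1$ and $M=\lfloor\varepsilon\,k!^2\rfloor$, and let $R$ be the unique test profile.

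Under RSD, a watcher among the first $|P|$ agents picks $h$ only if both of her chains arrive in increasing order. This has probability $1/k!^2$. So
$$\mathrm{RSD}(R,i^*,h)\ge1-M/k!^2-o(1)\ge1-2\varepsilon.$$

Now apply Lemma 4(2) with $\delta=\varepsilon$. The quantity $\lambda\varepsilon\delta^\kappa M=\varepsilon^{2k+1}M/k!$ tends to infinity with $k$. For a sufficiently large fixed $k$, we obtain $f(R,i^*,z)\ge1-4\varepsilon$, and therefore $f(R,i^*,h)\le4\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

### 5.2 Approximating rules by deterministic extreme points

Let $\mathcal D$ be the convex hull of all deterministic, strategyproof, and efficient rules. We do not require these rules to be nonbossy or neutral. The set $\mathcal D$ contains RSD and the symmetrization of each of its members.

The rules of Lemma 4 can make the set of houses used by the players depend on all their inputs. Under a deterministic strategyproof rule, however, whether a player receives a house on her list cannot depend on her own input. The next lemma turns this difference into a bound.

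**Lemma 5.** *Suppose that every pattern of a module has exactly $\kappa$ houses, and let $r\ge\kappa D|\mathcal U|^2$. There is a map $F$ such that, for all $M$ and all $n$ for which the test profiles are defined, every deterministic, strategyproof, and efficient rule gives $z$ to the target in at most a fraction $2M/|\mathcal U|$ of the test profiles.*

*Proof.* **Choosing $F$.** Consider maps $W$ from $\{1,\dots,r\}^\kappa$ to sets of houses of the module. Call $W$ *simple* if there are $0/1$-valued functions $\beta_{j,u}$, one for each player $j$ and house $u$, such that $\beta_{j,u}(\xi)$ does not depend on $\xi_j$ and
$$W(\xi)=\{u:\beta_{j,u}(\xi)=1\text{ for some }j\}.$$
There are at most $2^{\kappa Dr^{\kappa-1}}$ simple maps.

Choose the values of $F$ independently and uniformly from $\mathcal U$. By Hoeffding's inequality, a fixed $W$ agrees with $F$ on at least $2r^\kappa/|\mathcal U|$ input vectors with probability at most
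$$e^{-2r^\kappa/|\mathcal U|^2}\le e^{-2\kappa Dr^{\kappa-1}}.$$
By a union bound, some $F$ agrees with every simple map on at most a fraction $2/|\mathcal U|$ of the input vectors. Fix this $F$.

**Applying the axioms.** Let $g$ be deterministic, strategyproof, and efficient. Given the other reports, an agent's *option set* is the set of houses she can obtain by some report. By strategyproofness, she receives her favorite house in this set.

If the target receives $z$ at a test profile, the holder of $h$ must prefer $h$ to $z$, since otherwise the two could swap. So the holder of $h$ is a watcher. It thus suffices to show that each watcher receives $h$ in at most a fraction $2/|\mathcal U|$ of the test profiles.

Fix a copy and the inputs of all other copies, and let $\xi$ be the input vector of this copy. For a set $V$ of its houses, let $R(\xi,V)$ be the profile in which its watcher's list is $V$ followed by $h$, and all other rankings are as in the test profile. We use the following observation.

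> (∗) If the watcher receives $h$ at $R(\xi,V)$, then each $u\in V$ is held by a player of this copy who has $u$ on her list.

Indeed, by efficiency the holder of $u$ prefers $u$ to $h$. Apart from the watcher, only such players do.

Set $\beta_{j,u}(\xi)=1$ if $u$ is on the list of player $j$ and she receives $u$ at $R(\xi,\{u\})$, and set it to $0$ otherwise. Changing $\xi_j$ alters this profile only in the ranking of player $j$, and only below her list. Her option set stays the same, so $\beta_{j,u}$ does not depend on $\xi_j$. Let $W$ be the resulting simple map.

Suppose now that the watcher receives $h$ at the test profile $R(\xi,F(\xi))$. Let $V$ be the set of houses of this copy that lie outside her option set. Then $h$ is in her option set and $F(\xi)\subseteq V$. She also receives $h$ at $R(\xi,V)$, so (∗) gives $|V|\le\kappa=|F(\xi)|$. Hence $V=F(\xi)$.

Next, consider $R(\xi,\{u\})$ for a house $u$ of this copy.

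- If $u\notin V$, the watcher receives $u$, so $u\notin W(\xi)$.
- If $u\in V$, she receives $h$, and (∗) gives $u\in W(\xi)$.

Therefore $W(\xi)=V=F(\xi)$. By the choice of $F$, this holds for at most a fraction $2/|\mathcal U|$ of the vectors $\xi$. Averaging over the inputs of the other copies completes the proof. ∎

**Theorem 4.** *For every $\varepsilon>0$ and all sufficiently large $n$, the following hold.*

1. *There is a strategyproof and ex post efficient rule $f$ such that, for every $g\in\mathcal D$, some entry is at least $1-\varepsilon$ under $f$ and at most $\varepsilon$ under $g$.*
2. *There is a symmetric, strategyproof, and ex post efficient rule $f$ such that, for every $g\in\mathcal D$, some entry is at least $1/2-\varepsilon$ under $f$ and at most $\varepsilon$ under $g$.*

*Proof.* Assume that $\varepsilon<1/4$. A *contest* has $2k$ players, $k$ common houses, and one private house for each player. A player's list consists of the common houses, in a fixed order, followed by her private house. In any run, the first $k$ players take the common houses and the others take their private houses.

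Our module consists of $L$ contests on disjoint houses, so $\kappa=2kL$. A pattern contains all common houses and $k$ private houses from each contest. Every pattern therefore has $\kappa$ houses, and $|\mathcal U|=\binom{2k}k^L$.

The lottery $\Lambda_U$ tosses one fair coin for the whole module. On heads, the players whose private houses lie in $U$ pick last. On tails, they pick first. In either case, the $k$ players who pick first in a contest do so in uniformly random order.

Each player then receives her private house with probability $1/2$ and each common house of her contest with probability $1/(2k)$. These are the probabilities of a uniformly random run, so we may take $\lambda=1/2$.

Choose $r$ and $F$ as in Lemma 5, and let $M=\lfloor\varepsilon|\mathcal U|/2\rfloor$. By Lemma 5 and linearity, the average of $g(R,i^*,z)$ over all test profiles is at most $\varepsilon$ for every $g\in\mathcal D$. So $g(R,i^*,z)\le\varepsilon$ at some test profile.

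For the first claim, take $k=1$ and $L$ so large that $e^{-M/2}\le\varepsilon$, and apply Lemma 4(1).

For the second claim, let $\delta=1/2+\varepsilon$ and choose $k$ such that
$$\delta^{2k}\binom{2k}k\ge\frac{(1+2\varepsilon)^{2k}}{2k+1}>1.$$
Then $\delta^\kappa M\to\infty$ as $L\to\infty$. For a sufficiently large fixed $L$, Lemma 4(2) yields a rule satisfying the axioms with $f(R,i^*,z)\ge1/2-4\varepsilon$ at every test profile. Rescaling $\varepsilon$ completes the proof. ∎

Thus the approach via deterministic extreme points cannot be repaired by restricting attention to symmetric rules, even if any fixed error below $1/2$ is allowed in every entry.

## 6 Conclusion

Figure 1 collects our lower bounds.

| Compared with | Quantity at a worst-case profile | Symmetric rule | Distance | Source |
|---|---|---|---|---|
| RSD | gain in a first-choice probability | yes | $1-5n^{-1/6}$ | Corollary 1 |
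| RSD | total variation, for every agent | yes | $1-o(1)$ | Theorem 2 |
| RSD | loss in a first-choice probability | yes | $1-o(1)$ | Theorem 3 |
| each rule in $\mathcal D$ | some entry | no | $1-o(1)$ | Theorem 4(1) |
| each rule in $\mathcal D$ | some entry | yes | $1/2-o(1)$ | Theorem 4(2) |

*Figure 1: Distances attained by strategyproof and ex post efficient rules as $n\to\infty$. No distance can exceed $1$.*

For $n\le4$, the axioms determine every assignment probability. For large $n$, there are probabilities about which they say almost nothing. Any further axiom that restores the characterization must therefore exclude rules that are nearly as far from RSD as possible.

Three questions remain open. We do not know whether the constant $1/2$ in Theorem 4(2) can be raised to $1$. The exponent $1/6$ in Corollary 1 has not been optimized, and we have no matching upper bound on the rate. Finally, Theorem 2 changes everyone's lottery, whereas Theorems 1 and 3 change the welfare of few agents by almost the maximal amount. It would be interesting to know whether the axioms permit such a change in welfare for almost all agents at once.
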